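# Optimum Estimation under Permutation Symmetry: A Universal Single–Letter Bound via Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav's analysis of conditional mean estimation via gradients of partition functions suggests that signed mixtures of i.i.d. laws behave like single–letter models. We prove a general theorem of this kind.

Let $n$ known inputs be sent in uniformly random order over an arbitrary memoryless channel, and let $K$ be one plus the $\chi^2$–information between one input and its output. We show that the information which the other $n-1$ outputs add about an input, summed over all $n$ positions, is at most $CK$, where $C$ is an absolute constant. Hence, for bounded signals, the total minimum mean square error (MMSE) is within $O(K)$ of its single–letter value. No regularity of the channel is assumed, and the linear order in $K$ cannot be improved. The proof evaluates both the quenched and the annealed free energy, within $O(K)$, by one determinant.

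We also give a necessary and sufficient condition for the single–letter posterior to be asymptotically exact in total variation. For bounded signals from exchangeable sources, and from joint laws with generalized spherical symmetry, the conditional mean estimator is shown to be a positive mixture of single–letter estimators, up to a total squared error of the order of the average of $K$.

**Index Terms:** Conditional mean estimation, partition function, exchangeability, permanent, compound decision problem.

## 1. Introduction

Information measures and partition functions have become standard tools for evaluating estimation errors [1], [2]. In [3], Merhav proposed to obtain the conditional mean estimator directly, as the gradient of a log–partition function. His most general application concerns joint densities of the form $F_n(\sum_i\phi(x_i,y_i))$. A Laplace transform represents such a density as a mixture of i.i.d. laws, and a saddle point argument then suggests a symbol–by–symbol estimator and a single–letter MMSE. As he points out, the mixture weights may be negative. The argument does not control the resulting cancellations, and it gives no error estimate.

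The probability laws that are signed mixtures of i.i.d. laws are exactly the exchangeable ones [4]. Every exchangeable law is also a positive mixture of random orderings of fixed lists. The basic question is therefore this: if a known list of inputs is sent in random order over a memoryless channel, how much do the other outputs help in estimating a given input?

In statistics, this is the problem of comparing the best permutation–equivariant rule with the best symbol–by–symbol rule. Hannan and Robbins [5] proved their asymptotic equivalence for two input letters, and Hannan and Huang [6] treated finitely many. Greenshtein and Ritov [7] bounded the total gap in squared error independently of $n$, under uniform moment conditions on likelihood ratios.

Tang and Polyanskiy [8], for finite alphabets, and Han and Niles–Weed [9], more generally, bounded the divergence of the output from its i.i.d. approximation. The general decision–theoretic bounds of [9] grow exponentially with the $\chi^2$–capacity and require the rows of the channel to be uniformly comparable. Liang and Han [10] sharpened the divergence bounds and obtained much stronger risk comparisons for the Gaussian and Poisson channels.

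The present paper gives a bound of optimal order that holds for all channels. Let $U_1,\ldots,U_n$ be the randomly ordered inputs and $Y_1,\ldots,Y_n$ the outputs. Our main result (Theorem 1) is

$$\sum_{i=1}^n I(U_i;\mathbf Y_{\sim i}\,|\,Y_i)\le CK,\qquad K=1+\chi^2(P_{U_1Y_1}\|P_{U_1}P_{Y_1}),$$

where $\mathbf Y_{\sim i}$ denotes all outputs but the $i$–th and $C$ is an absolute constant. Its main features and consequences are the following.

1. The list, the alphabets and the channel may all depend on $n$. Neither bounded likelihood ratios nor a spectral gap is needed.
2. The bound is linear in $K$, has no logarithmic factor, and is attained up to a constant.
3. The per–symbol gain vanishes, uniformly over all lists, for every channel of finite Shannon capacity.
4. The divergence of the output from its i.i.d. approximation is given by a determinant, up to an additive $O(K)$, for each individual list and channel (Theorem 2).
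5. The single–letter posterior is asymptotically exact in total variation if and only if $\sum_k\lambda_k(1-\lambda_k)=o(n)$, where the $\lambda_k$ are the squared canonical correlations of $(U_1,Y_1)$ (Theorem 3).

Several ingredients are borrowed. The overlap matrix and the Gaussian representation of its permanent are used as in [9]. The revealing argument of Subsection 3.2 follows the entropy proof of Brégman's theorem [11], [12] and the area theorem [13]. Subsection 3.3 combines Fourier analysis with the Brascamp–Lieb inequality in the manner of Ball [14]. A determinant appears in McCullagh's asymptotics for well–conditioned permanents [15], and a bound on a torus integral by a Laplacian determinant appears in [16]. The main new step is to prove such a bound with a loss exponential in $K$ rather than in $n$.

Section 2 fixes notation. Section 3 derives the results for a randomly ordered list, and Section 4 gives three examples. Section 5 treats exchangeable sources and the joint distributions of [3]. Section 6 concludes.

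## 2. Notation Conventions

Random variables are denoted by capital letters, and random sequences by bold letters. Alphabets are standard Borel spaces, logarithms are natural, $n\ge2$, and $[n]=\{1,\ldots,n\}$. The letter $C$ denotes absolute constants, which may differ from line to line. We write
$$\mathrm{mmse}(\mathbf X|\mathbf Y)=\sum_i\mathbf E(X_i-\mathbf E\{X_i|\mathbf Y\})^2 .$$

Entropy is denoted by $H$, differential entropy by $h$, relative entropy by $D$, and the Rényi divergence of order two by $D_2$. The squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and the total variation distance satisfy
$$\mathrm{TV}^2\le\mathsf H^2\le\min\{2\,\mathrm{TV},D\}.$$
The positive semidefinite order is $\preceq$, the Euclidean norm is $|\cdot|$, and $\mathrm{per}$ is the permanent, which equals $1$ for the empty matrix.

We will use two classical facts.

* *Wick's formula.* If $g$ is a circularly symmetric complex Gaussian vector with covariance $A$, then $\mathbf E\prod_{j\in S}|g_j|^2=\mathrm{per}\,A_{SS}$.
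* *The geometric Brascamp–Lieb inequality* [14]. If unit vectors $e_j\in\mathbb R^d$ and numbers $\ell_j>0$ satisfy $\sum_j\ell_je_je_j^T=I$, then for integrable $f_j\ge0$,
$$\int_{\mathbb R^d}\prod_jf_j(e_j^Ta)^{\ell_j}\,da\le\prod_j\Big(\int_{\mathbb R} f_j\Big)^{\ell_j}.$$

## 3. Estimation Relations for a Randomly Ordered List

We first bound the gain of joint estimation by a difference of two free energies. We then show that the same determinant controls both.

### 3.1 Basic Quantities

Fix inputs $u_1,\ldots,u_n$, with repetitions allowed, and call their indices *labels*. Let $\sigma$ be a uniformly random permutation of $[n]$, and put $U_i=u_{\sigma(i)}$. Given $\sigma$, draw the pairs $(X_i,Y_i)$ independently from a kernel $Q(\cdot|U_i)$. The real variable $X_i$ is to be estimated, and $Y_i$ is observed. The usual case is $X_i=U_i$.

Let $W_j$ be the law of the output for input $u_j$, and define
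$$m=\sum_jW_j,\qquad p_j=\frac{dW_j}{dm},\qquad q_{ij}=\Pr\{\sigma(i)=j\,|\,\mathbf Y\}.$$
Thus $p(Y_i)=(p_j(Y_i))_j$ is the single–letter posterior of the label, and $q_i=(q_{ij})_j$ is the full posterior. In the language of [3], $q$ is the gradient at zero of the log–partition function $\theta\mapsto\ln\mathrm{per}[p_j(Y_i)e^{\theta_{ij}}]$.

Given $U_i$, the label $\sigma(i)$ is independent of $\mathbf Y$. The information gain is therefore
$$\Delta:=\sum_iI(U_i;\mathbf Y_{\sim i}|Y_i)=\sum_i\mathbf E\,D(q_i\|p(Y_i)).$$
With $\zeta(y)=\mathbf E\{X_1|Y_1=y\}$, the gain in squared error is
$$\gamma:=n\cdot\mathrm{mmse}(X_1|Y_1)-\mathrm{mmse}(\mathbf X|\mathbf Y)=\sum_i\mathbf E\big(\mathbf E\{X_i|\mathbf Y\}-\zeta(Y_i)\big)^2 .$$
The two estimators are averages of the same numbers $\mathbf E\{X_i|\sigma(i)=j,Y_i\}$, under $q_i$ and $p(Y_i)$ respectively. By Pinsker's inequality,
$$\gamma\le2\Delta\qquad\text{whenever }|X_i|\le1. \tag{1}$$

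The *overlap matrix* is
$$A_{jk}=\int p_jp_k\,dm .$$
It is symmetric, positive semidefinite and doubly stochastic. Its nonzero eigenvalues $\lambda_k$ are the squared canonical correlations of $(U_1,Y_1)$, including the trivial value $1$, and $\mathrm{tr}\,A=K$. Put $L=I-A$, so that
$$\psi^*L\psi=\frac12\sum_{j,k}A_{jk}|\psi_j-\psi_k|^2,\qquad\psi\in\mathbb C^n. \tag{2}$$
The matrix $L/n$ is the MMSE error covariance for estimating the indicator vector of $\sigma(1)$ from $Y_1$.

There are two simple bounds on $K$:
$$1\le K\le\int\max_jp_j\,dm,\qquad\frac Kn\le\frac{I(U_1;Y_1)+\ln2}{\ln n}. \tag{3}$$
The first shows that $K$ is at most the size of either the input or the output alphabet. The second is Fano's inequality, since $K/n$ is the probability that a label drawn from $p(Y_1)$ is the correct one.

Let $A_{\rm d}$ be the diagonal part of $A$. Its diagonal entries are positive, so we may define
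$$\Lambda=-\tfrac12\ln\det(L+A_{\rm d}).$$

Only the large eigenvalues of $A$ matter for $\Lambda$. Let $\mathcal V\subset\mathbb R^n$ be spanned by the eigenvectors with eigenvalues above $1/2$. Its dimension satisfies $1\le d\le2K$. Let $V$ be an $n\times d$ matrix whose columns form an orthonormal basis of $\mathcal V$. Denote its rows by $v_j^T$, and put $\ell_j=|v_j|^2$. Since $\mathcal V$ contains the constant vectors and $VV^T\preceq2A$,
$$0<\ell_j\le\min\{1,2A_{jj}\},\qquad\sum_j\ell_j=d,\qquad\sum_jv_jv_j^T=I. \tag{4}$$
Define
$$B=V^T(L+A_{\rm d})V,\qquad\Lambda_0=-\tfrac12\ln\det B .$$
Then $0\prec B\preceq2I$.

We have $\det(L+A_{\rm d})=\det B\cdot\det B'$, where the Schur complement $B'$ acts on $\mathcal V^\perp$ and is given by
$$x^TB'x=\min_{v\in\mathcal V}(x+v)^T(L+A_{\rm d})(x+v).$$
This form lies between $x^TLx$ and $x^T(I+A_{\rm d})x$. Hence
$$-2K\le\sum_{\lambda_k\le1/2}\ln(1-\lambda_k)\le\ln\det B'\le K,$$
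and so
$$|\Lambda-\Lambda_0|\le K. \tag{5}$$

### 3.2 The Gain as a Difference of Free Energies

Let $\tilde Y_j=Y_{\sigma^{-1}(j)}$ be the output that carries label $j$. These variables are independent of each other and of $\sigma$, and $\tilde Y_j\sim W_j$. For $S\subset[n]$, put
$$Z_S=\mathrm{per}\,[p_k(\tilde Y_j)]_{j,k\in S}.$$
Since $\prod_{j\in S}p_j(\tilde Y_j)\le Z_S\le1$, the variable $\ln Z_S$ is integrable.

Let $S_t$ contain each label independently with probability $t$. Define the quenched and the annealed free energies
$$\Psi(t)=nt+\mathbf E\ln\big(t^{-|S_t|}Z_{S_t}\big),\qquad\Psi_{\rm a}(t)=nt+\ln\mathbf E\big\{t^{-|S_t|}Z_{S_t}\big\}.$$
Jensen's inequality gives $\Psi\le\Psi_{\rm a}$.

The density of $P_{\mathbf Y}$ with respect to $P_{Y_1}^n$ is $(n^n/n!)\,\mathrm{per}[p_j(y_i)]$. With $\kappa_n=e^{-n}n^n/n!$, it follows that
$$D(P_{\mathbf Y}\|P_{Y_1}^n)=\Psi(1)+\ln\kappa_n,\qquad D_2(P_{\mathbf Y}\|P_{Y_1}^n)=\Psi_{\rm a}(1)+\ln\kappa_n. \tag{6}$$

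Differentiating the polynomial $\mathbf E\ln Z_{S_t}$ gives
$$\Psi'(t)=\sum_j\mathbf E\ln\frac{Z_{S_t\cup\{j\}}}{Z_{S_t\setminus\{j\}}}-n\ln t .$$

To interpret the sum, fix a position $i$. Let a genie reveal the label at each other position, independently, with probability $1-t$. Let $\mathcal F_i$ consist of $\mathbf Y$ and the revealed data, and let $S$ be the set of unrevealed labels. Given $\sigma(i)=j$, the set $S$ is distributed as $S_t\cup\{j\}$, and the posterior given $\mathcal F_i$ assigns the true label the probability $p_j(\tilde Y_j)Z_{S\setminus\{j\}}/Z_S$. Therefore
$$\Psi'(t)=\sum_i\big[H(\sigma(i)|\mathcal F_i)-H(\sigma(i)|Y_i)\big]-n\ln t. \tag{7}$$

Put $q_i(S)=\sum_{j\in S}q_{ij}$. The distribution $q_{ij}1\{j\in S\}/q_i(S)$ is determined by $\mathcal F_i$. Bounding entropy by cross–entropy,
$$H(\sigma(i)|\mathcal F_i)\le H(\sigma(i)|\mathbf Y)+\mathbf E\ln q_i(S).$$
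Given $(\sigma,\mathbf Y)$, the mean of $q_i(S)$ is $t+(1-t)q_{i\sigma(i)}$. Also, $\mathbf E\,q_{i\sigma(i)}=\mathbf E|q_i|^2$. By Jensen's inequality,
$$\mathbf E\ln q_i(S)\le\ln t+\frac{1-t}t\,\mathbf E|q_i|^2 .$$
Substituting in (7), we get
$$\Psi'(t)\le-\Delta+\sum_i\mathbf E|q_i|^2,\qquad\tfrac12\le t\le1. \tag{8}$$

Any two probability vectors satisfy
$$|q|^2\le e^6|p|^2+\tfrac12D(q\|p).$$
Indeed, $D(q\|p)$ is the sum of the nonnegative terms $q_j\ln(q_j/p_j)-q_j+p_j$. If $q_j>e^3p_j$, the $j$–th term is at least $2q_j^2$, and otherwise $q_j^2\le e^6p_j^2$.

Since $\sum_i\mathbf E|p(Y_i)|^2=K$, inequality (8) yields $\Psi'(t)\le-\Delta/2+e^6K$. Integrating over $[1/2,1]$ proves the following.

**Lemma 1.** $\Delta\le4[\Psi(1/2)-\Psi(1)]+2e^6K$.

Each of these free energies can be of order $K\ln(n/K)$. We must show that their large parts cancel.

### 3.3 A Lower Bound on the Quenched Free Energy

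For each $i$, independently draw a label from $p(Y_i)$, and let $N\in\mathbb Z^n$ count the drawn labels.

Under $P_{\mathbf Y}$, the vector $N$ is a sum of $n$ independent indicator vectors whose laws are the rows of $A$. Its mean is the all–ones vector $\mathbf 1$, and its covariance is $I-A^2\preceq2L$. Under $P_{Y_1}^n$, it has the law of $n$ independent Poisson(1) variables conditioned on having sum $n$, an event of probability $\kappa_n$.

Consider the test function
$$\varphi(N)=\exp\Big\{-\tfrac12(N-\mathbf 1)^TVB^{-1}V^T(N-\mathbf 1)\Big\}.$$
Data processing, the variational formula for relative entropy, and (6) give
$$\Psi(1)\ge\mathbf E\ln\varphi-\ln\mathbf E_{\rm Poi}\varphi,$$
where $\mathbf E_{\rm Poi}$ refers to the unconditioned Poisson variables. The first term satisfies
$$\mathbf E\ln\varphi\ge-\mathrm{tr}(B^{-1}V^TLV)\ge-d .$$

For the second term, write $\varphi(N)=\mathbf E_a\,e^{\mathrm i(N-\mathbf 1)^TVa}$ with $a\sim\mathcal N(0,B^{-1})$. The characteristic function of a Poisson(1) variable has modulus $e^{-(1-\cos x)}$. Moreover, $a^TBa\ge\frac12\sum_j\ell_j(v_j^Ta)^2$ by (4). Hence
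$$\mathbf E_{\rm Poi}\varphi\le\frac{\sqrt{\det B}}{(2\pi)^{d/2}}\int_{\mathbb R^d}\prod_j\exp\Big\{-\frac{\ell_j}4(v_j^Ta)^2-\big(1-\cos(v_j^Ta)\big)\Big\}\,da .$$

By the Brascamp–Lieb inequality with $e_j=v_j/\sqrt{\ell_j}$, the integral is at most
$$\prod_j\Big[\frac1{\sqrt{\ell_j}}\int_{\mathbb R}e^{-x^2/4-(1-\cos x)/\ell_j}\,dx\Big]^{\ell_j}.$$
For an integer $b$ and $|x-2\pi b|\le\pi$, we have $1-\cos x\ge2(x-2\pi b)^2/\pi^2$. Each bracket is therefore at most
$$\sqrt{\pi^3/2}\,\Big(1+2\sum_{b\ge1}e^{-(2b-1)^2\pi^2/4}\Big)<5 .$$
Thus $\mathbf E_{\rm Poi}\varphi\le2^d\sqrt{\det B}$. Since $d\le2K$, we obtain the next lemma.

**Lemma 2.** $\Psi(1)\ge\Lambda_0-4K$.

### 3.4 An Upper Bound on the Annealed Free Energy

Fix $t\in[1/2,1]$.

**Step 1: Reduction to $d$ complex dimensions.** The rows in the definition of $Z_S$ are independent, so $\mathbf EZ_S=\mathrm{per}\,A_{SS}$. By Wick's formula,
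$$e^{\Psi_{\rm a}(t)}=\mathbf E\prod_je^t(1-t+|g_j|^2),$$
where $g$ is circularly symmetric complex Gaussian with covariance $A$.

For $r\ge0$ and $x=r^2-t$, we have $x-\ln(1+x)\ge(\sqrt{1+x}-1)^2$. Also,
$$|\sqrt{1+x}-1|\ge|r-\sqrt t|\,\frac{r+\sqrt t}{r+1+\sqrt{1-t}}\ge(\sqrt2-1)\,|r-\sqrt t| .$$
Since $(\sqrt2-1)^2>1/6$, it follows that
$$e^t(1-t+r^2)\le\exp\big\{r^2-\tfrac16(r-\sqrt t)^2\big\}.$$

Let $\delta(\psi)=[\sum_j(|\psi_j|-\sqrt t)^2]^{1/2}$, the distance from $\psi$ to the torus of radius $\sqrt t$. Decompose $g=Vz+g_\perp$ into independent orthogonal parts. The triangle inequality gives $\delta(g)^2\ge\frac12\delta(Vz)^2-|g_\perp|^2$, so
$$e^{\Psi_{\rm a}(t)}\le\mathbf E\,e^{7|g_\perp|^2/6}\cdot\mathbf E\,e^{|z|^2-\delta(Vz)^2/12}.$$

The first factor equals $\prod_{\lambda_k\le1/2}(1-7\lambda_k/6)^{-1}$, which is at most $e^{3K}$. In the second factor, $z$ has covariance $A_V=V^TAV$. This matrix satisfies $A_V^{-1}-I\succeq V^TLV$ and $\pi^d\det A_V\ge1$. Therefore
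$$\Psi_{\rm a}(t)\le3K+\ln\int_{\mathbb C^d}e^{-\mathcal H(Vz)/12}\,dz,\qquad\mathcal H(\psi):=\psi^*L\psi+\delta(\psi)^2 .$$

From now on, let $z$ have the density proportional to this integrand. The density is bounded and has Gaussian tails. With $\psi=Vz$ and $\mathcal E=\mathbf E\,\mathcal H(\psi)$, the last bound reads
$$\Psi_{\rm a}(t)\le3K+h(z)-\mathcal E/12. \tag{9}$$

**Step 2: A random choice of coordinates.** Independently of $z$, draw a $d$–element set $J\subset[n]$ with probability $(\det V_J)^2$, where $V_J$ consists of the rows indexed by $J$. By the Cauchy–Binet formula, these probabilities sum to one, and
$$\Pr\{j\in J\}=1-\det(I-v_jv_j^T)=\ell_j .$$

For each fixed $J$ of positive probability, $\psi_J=V_Jz$, so $h(z)=h(\psi_J)-\ln(\det V_J)^2$. Averaging over $J$ gives $h(z)=\mathbf E_Jh(\psi_J)+H(J)$. The entropy $H(J)$ is at most the sum of the entropies of the indicators $1\{j\in J\}$. Using $-(1-\ell)\ln(1-\ell)\le\ell$, we get
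$$h(z)\le\mathbf E_Jh(\psi_J)-\sum_j\ell_j\ln\ell_j+d. \tag{10}$$

**Step 3: Folding.** For every $j$, put
$$r_j=|\psi_j|,\qquad w_j=|\psi_j|\,|\arg\psi_j|,\qquad\arg\psi_j\in(-\pi,\pi].$$
The map $\psi_j\mapsto(r_j,w_j)$ is one–to–one and area preserving on each of the upper and lower half–planes. Recovering $\psi_J$ from $(r_J,w_J)$ takes only $d$ signs, so
$$h(\psi_J)\le h(r_J)+h(w_J)+d\ln2 .$$

Set $\tilde r_j=(r_j-\sqrt t)/\sqrt{\ell_j}$ and $\tilde w_j=w_j/\sqrt{\ell_j}$. This rescaling contributes $\sum_{j\in J}\ln\ell_j$, whose mean cancels the sum in (10). Thus
$$h(z)\le\mathbf E_J\big[h(\tilde r_J)+h(\tilde w_J)\big]+d(1+\ln2). \tag{11}$$

Folding increases the energy by at most a constant factor. The function $\xi\mapsto|\xi||\arg\xi|$ is invariant under conjugation, and its gradient on the upper half–plane has norm at most $\sqrt{1+\pi^2}$. It is therefore Lipschitz on $\mathbb C$ with this constant. Since the entries of $A$ are nonnegative, (2) gives
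$$w^TLw\le11\,\psi^*L\psi .$$
Also, $w_j^2\le20[1+(r_j-\sqrt t)^2]$ and $A_{jj}\le1$. Hence
$$w^T(L+A_{\rm d})w\le20\,(K+\mathcal H(\psi)).$$

Write $w=Va+w_\perp$ with $w_\perp\in\mathcal V^\perp$. Since $L\succeq\frac12I$ on $\mathcal V^\perp$, we have $|w_\perp|^2\le22\,\mathcal H(\psi)$. Since $L+A_{\rm d}\preceq2I$, we also have $a^TBa\le2w^T(L+A_{\rm d})w+4|w_\perp|^2$. Together,
$$a^TBa+|w_\perp|^2\le150\,(K+\mathcal H(\psi)). \tag{12}$$

**Step 4: Gaussian bounds on the entropies.** For a random vector $\xi\in\mathbb R^d$, a matrix $\Sigma\succ0$ and a number $\beta>0$,
$$h(\xi)\le\tfrac12\ln\det(2\pi\Sigma/\beta)+\tfrac\beta2\,\mathbf E\,\xi^T\Sigma^{-1}\xi. \tag{13}$$

For $\tilde r_J$, we take $\Sigma=I$ and note that $\mathbf E_J|\tilde r_J|^2=\delta(\psi)^2\le\mathcal H(\psi)$.

For $\tilde w_J$, let $\tilde V_J$ have the rows $v_j^T/\sqrt{\ell_j}$, $j\in J$, and take
$$\Sigma_J=I+\tilde V_JB^{-1}\tilde V_J^T .$$
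We have $\tilde w_J=\tilde V_Ja+\eta_J$, where $\eta_j=(w_\perp)_j/\sqrt{\ell_j}$. The matrix $M=[\tilde V_JB^{-1/2},\,I]$ satisfies $MM^T=\Sigma_J$, so $M^T\Sigma_J^{-1}M$ is an orthogonal projection. Consequently,
$$\tilde w_J^T\Sigma_J^{-1}\tilde w_J\le a^TBa+|\eta_J|^2,\qquad\mathbf E_J|\eta_J|^2=|w_\perp|^2 .$$

Furthermore, $\mathbf E_J\tilde V_J^T\tilde V_J=I$ by (4). Concavity of $\ln\det$ and the bound $B\preceq2I$ give
$$\mathbf E_J\ln\det\Sigma_J=\mathbf E_J\ln\det\big(I+B^{-1/2}\tilde V_J^T\tilde V_JB^{-1/2}\big)\le\ln\det(I+B^{-1})\le2\Lambda_0+d\ln3 .$$

Combining these bounds with (11)–(13),
$$h(z)\le\Lambda_0+d\Big[1+\ln\frac{4\pi\sqrt3}{\beta}\Big]+\frac{151\beta}2\,(K+\mathcal E).$$
For $\beta=10^{-3}$, the coefficient of $\mathcal E$ is below $1/12$. Substitution in (9) proves the last lemma.

**Lemma 3.** $\Psi_{\rm a}(t)\le\Lambda_0+CK$ for all $t\in[1/2,1]$.

### 3.5 The Main Results

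Lemmas 2 and 3 give $\Psi(1/2)-\Psi(1)\le CK$. Together with Lemma 1 and (1), this proves the main theorem.

**Theorem 1.** *There is an absolute constant $C$ such that, for every list of $n$ inputs sent in uniformly random order over any memoryless channel,*
$$\sum_{i=1}^nI(U_i;\mathbf Y_{\sim i}|Y_i)\le CK .$$
*If $|X_i|\le1$, then also*
$$n\cdot\mathrm{mmse}(X_1|Y_1)-2CK\le\mathrm{mmse}(\mathbf X|\mathbf Y)\le n\cdot\mathrm{mmse}(X_1|Y_1).$$

By (3), if the channel from $U$ to $Y$ has finite capacity $\mathsf C$, then both gains per symbol are $O((1+\mathsf C)/\ln n)$, uniformly over all lists.

The same two lemmas give
$$\Lambda_0-4K\le\Psi(1)\le\Psi_{\rm a}(1)\le\Lambda_0+CK .$$
Using (5), (6) and $\ln\kappa_n=-\frac12\ln n+O(1)$, we obtain the determinant formula.

**Theorem 2.** *In the setting of Theorem 1,*
$$\Big|D(P_{\mathbf Y}\|P_{Y_1}^n)+\tfrac12\ln\big[n\det(I-A+A_{\rm d})\big]\Big|\le CK .$$
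*The same bound holds with $D_2$ in place of $D$.*

### 3.6 Extension to a Necessary and Sufficient Condition

The condition $K=o(n)$ is not necessary for the single–letter posterior to be accurate. For distinct inputs and a noiseless channel, $K=n$ and $\Delta=0$. To find the exact condition, define
$$\tau=\mathbf E\,\mathrm{TV}(q_1,p(Y_1)),\qquad\nu=\frac1n\mathrm{tr}(A-A^2)=\frac1n\sum_k\lambda_k(1-\lambda_k).$$

**A local form of Theorem 1.** Let $M_j$ be the law of $\mathbf Y_{\sim1}$ given $\sigma(1)=j$. Put
$$\bar M_y=\sum_jp_j(y)M_j,\qquad\mathsf H_{jk}=\mathsf H(M_j,M_k),\qquad\Gamma=\sum_{j,k}A_{jk}\mathsf H_{jk}^2 .$$
Given $\sigma(1)$, the variables $Y_1$ and $\mathbf Y_{\sim1}$ are independent. Hence
$$\Delta=\int\sum_jp_j\,D(M_j\|\bar M_y)\,dm,\qquad n\tau=\int\sum_jp_j\,\mathrm{TV}(M_j,\bar M_y)\,dm .$$

In a Hilbert space, the mean squared distance of a random point from any fixed point is at least half its mean squared distance from an independent copy. With $D\ge\mathsf H^2$, this gives the first inequality below. Convexity of $\mathrm{TV}$ and the Cauchy–Schwarz inequality give the second:
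$$\Gamma\le2\Delta,\qquad\tau\le\sqrt{\Gamma/n}. \tag{14}$$

Now consider the sublist indexed by $S\subset[n]$. Its overlap matrix has entries $\int p_jp_k/p_S\,dm\ge A_{jk}$, where $p_S=\sum_{j\in S}p_j$. Adding the independent outputs of the other labels and shuffling cannot increase a Hellinger distance. Theorem 1 and (14), applied to the sublist, therefore give
$$\sum_{j,k\in S}A_{jk}\mathsf H_{jk}^2\le CK_S,\qquad K_S:=\int\frac{\sum_{j\in S}p_j^2}{p_S}\,dm. \tag{15}$$
The same data processing argument with $S=\{j,k\}$ gives $\mathsf H_{jk}^2\le2\,\mathrm{TV}(W_j,W_k)$.

**A lower bound on $\tau$.** The variable $s_j=\sum_kp_j(\tilde Y_k)$ is a sum of independent $[0,1]$–valued terms. Its mean is $1$ and its variance is $\omega_j=A_{jj}-(A^2)_{jj}\le1$, so that $\sum_j\omega_j=n\nu$. Its fourth central moment is at most $\omega_j+3\omega_j^2\le4\omega_j$. By Hölder's inequality, $\mathbf E|s_j-1|\ge\omega_j/2$. Since $\sum_iq_{ij}=1$,
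$$2n\tau=\sum_{i,j}\mathbf E|p_j(Y_i)-q_{ij}|\ge\sum_j\mathbf E|s_j-1|\ge\frac{n\nu}2 .$$

**An upper bound on $\tau$.** Let $\|\cdot\|$ be the norm of $L^2(m)$, so that $\|p_j\|^2=A_{jj}$. We have $\sum_{j,k}A_{jk}\|p_j-p_k\|^2=2n\nu$, and hence
$$\sum_{j,k}A_{jk}\|p_j-p_k\|\le n\sqrt{2\nu}. \tag{16}$$

Fix $\epsilon>0$. Averaging over $\theta\in[\epsilon,2\epsilon]$ and using (16), we find a threshold $\theta$ for which $S=\{j:\|p_j\|\le\theta\}$ satisfies
$$\int p_S(1-p_S)\,dm=\sum_{j\in S,\,k\notin S}A_{jk}\le\frac{n\sqrt\nu}\epsilon .$$
Splitting the integral that defines $K_S$ according to whether $p_S\ge1/2$, we get
$$K_S\le2\sum_{j\in S}A_{jj}+2\int p_S(1-p_S)\,dm\le8n\epsilon^2+\frac{2n\sqrt\nu}\epsilon .$$

For $j\notin S$, let $\Omega_j=\{p_j\ge A_{jj}/2\}$. Markov's inequality gives $m(\Omega_j)\le2/\epsilon^2$. Under $W_j$, the function $p_j$ has mean $A_{jj}$ and variance at most $\omega_j$, so Chebyshev's inequality gives $W_j(\Omega_j^c)\le4\omega_j/\epsilon^4$. For every $k$, it follows that
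$$\mathrm{TV}(W_j,W_k)=\int(p_j-p_k)_+\,dm\le\frac{4\omega_j}{\epsilon^4}+\frac{\sqrt2\,\|p_j-p_k\|}\epsilon .$$

We use (15) for the pairs inside $S$, and the last bound with (16) for all other pairs. This gives
$$\Gamma\le Cn\big(\epsilon^2+\sqrt\nu/\epsilon+\nu/\epsilon^4\big).$$
Take $\epsilon=\nu^{1/6}$, or let $\epsilon\to0$ if $\nu=0$. In view of (14), we have proved the following.

**Theorem 3.** *In the setting of Theorem 1,*
$$\nu/4\le\tau\le C\nu^{1/6}.$$
*Thus, along any sequence of lists and channels, the expected total variation distance between the full and the single–letter posteriors tends to zero if and only if $\sum_k\lambda_k(1-\lambda_k)=o(n)$.*

## 4. Examples

### 4.1 Example 1 – Parallel Binary Symmetric Channels

This example shows that Theorem 1 has the optimal order. Suppose that $X_i$ is a function of $U_i$, that the labels are divided into blocks, and that each output identifies its block.

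The sum of $\mathbf E\{X_i|\mathbf Y\}$ over the positions of a block $S$ is then a constant. The corresponding sum of single–letter estimates is $\sum_{j\in S}\zeta(\tilde Y_j)$. By the Cauchy–Schwarz inequality,
$$\gamma\ge\sum_{\text{blocks }S}\frac1{|S|}\sum_{j\in S}\mathrm{Var}\,\zeta(\tilde Y_j). \tag{17}$$

Let $2b$ divide $n$. Take $b$ equal blocks, each with equally many signals $+1$ and $-1$. Send the block index without noise, and send the sign through a binary symmetric channel with correlation $\rho=1/\sqrt2$.

Then $K=b(1+\rho^2)=3b/2$, and each variance in (17) equals $\rho^2(1-\rho^2)=1/4$. Hence
$$\gamma\ge K/6,\qquad\Delta\ge K/12 .$$
This holds whether $K$ is bounded or proportional to $n$.

### 4.2 Example 2 – Additive Noise

Let $X_i=U_i\in[-a,a]$ with $a\ge1$, and let $Y_i=X_i+N_i$. Suppose that the noise has a unimodal density with maximum $f_{\max}$. By (3), $K\le1+2af_{\max}$.

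Inequality (1) can be refined here. Identifying the laws $M_j$ with their densities, we have
$$\gamma=\int dm(y)\int\frac1{\bar M_y}\Big[\frac12\sum_{j,k}p_jp_k(u_j-u_k)(M_j-M_k)\Big]^2 .$$
Factor $M_j-M_k$ as a difference of squares, and note that $\sum_{j,k}p_jp_k(\sqrt{M_j}+\sqrt{M_k})^2\le4\bar M_y$. The Cauchy–Schwarz inequality gives
$$\gamma\le\sum_{j,k}A_{jk}(u_j-u_k)^2\,\mathsf H_{jk}^2. \tag{18}$$

The law $A_{jk}/n$ is that of two labels drawn independently from $p(Y_1)$. Under this law, $u_j-u_k$ is the difference of $Y_1-u_k$ and $Y_1-u_j$, each of which is distributed as $N_1$. Split (18) at $|u_j-u_k|=r$, and use $\Gamma\le CK$ and $\mathsf H_{jk}^2\le2$. For every $r>0$,
$$\gamma\le CKr^2+16\,n\,\mathbf E\big\{N_1^2\,1\{|N_1|>r/2\}\big\}. \tag{19}$$

For standard Gaussian noise, the expectation is at most $3e^{-r^2/16}$. Take $r^2=16\ln(2+n/a)$ in (19), or use $|u_j-u_k|\le2a$ in (18). The result is
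$$\gamma\le Ca\cdot\min\{a^2,\ \ln(2+n/a)\}.$$

For noise uniform on $[-1,1]$, the rows of the channel have different supports, so conditions on likelihood ratios fail. Taking $r=2$ in (19) gives $\gamma\le Ca$ for all $n$.

This order is attained. For integer $a$, take $b=\lceil a/2\rceil$ balanced blocks with values $\{c,c+1\}$, where $c=-a,-a+4,\ldots$. Whenever $2b$ divides $n$, inequality (17) gives $\gamma\ge b/16$.

### 4.3 Example 3 – A Shuffled Codebook

Let the list be any codebook of $n$ words of length $T$, whose rate $R=(\ln n)/T$ exceeds the capacity of a discrete memoryless channel. Each word is sent once, in random order.

Here $K/n$ is the probability of correct decoding for a particular randomized decoder. By the exponential strong converse [17], it is at most $e^{-TE(R)}$, where $E(R)>0$ depends only on the rate and the channel. Theorem 1 gives
$$I(U_1;\mathbf Y_{\sim1}|Y_1)\le Ce^{-TE(R)}.$$
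Above capacity, the noisy versions of all the other codewords therefore add exponentially little information about a given one.

## 5. Exchangeable Sources and Generalized Spherical Symmetry

Now let $\mathbf U$ have any exchangeable law. Given $\mathbf U$, draw the pairs $(X_i,Y_i)$ independently from $Q(\cdot|U_i)$, and assume that $|X_i|\le1$. This model includes the following cases.

1. For an exchangeable source and a memoryless channel, take $U_i=X_i$.
2. For an exchangeable source and a positive mixture of memoryless channels, such as multivariate Cauchy noise, include the mixing variable in every $U_i$.
3. For a joint density $F_n(\sum_i\phi(x_i,y_i))$ with arbitrary $F_n$, take $U_i=\phi(X_i,Y_i)$. Here we assume, as in [3], that $e^{-t\phi}$ can be normalized to a probability law $Q_0$ for some $t$. The density with respect to $Q_0^n$ is a symmetric function of $\mathbf U$ alone. Hence the model holds with $Q(\cdot|u)=Q_0(\cdot|\phi=u)$, whatever the sign of the inverse Laplace transform of $F_n$.

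Let $G$ be the empirical distribution of $\mathbf U$. For the single–letter model $U\sim G$, $(X,Y)\sim Q(\cdot|U)$, denote the conditional mean estimator, its MMSE and the parameter $K$ by $\zeta(y,G)$, $\mathrm{mmse}(G)$ and $K(G)$. Define
$$\bar K=\mathbf E\,K(G),\qquad\mathcal R=\sum_i\mathbf E\,\mathrm{Var}\{\zeta(Y_i,G)\,|\,\mathbf Y\}\le n .$$
The term $\mathcal R$ is the cost of not knowing which single–letter estimator to use.

Given $G$, the sequence $\mathbf U$ is a uniformly ordered list. Theorem 1 therefore gives
$$\bar\gamma:=\sum_i\mathbf E\big(\mathbf E\{X_i|\mathbf Y,G\}-\zeta(Y_i,G)\big)^2\le C\bar K. \tag{20}$$
Taking conditional expectations given $\mathbf Y$ inside the squares can only decrease this sum.

By the law of total variance,
$$\mathrm{mmse}(\mathbf X|\mathbf Y)=n\,\mathbf E\,\mathrm{mmse}(G)-\bar\gamma+\mathcal R',$$
where $\mathcal R'=\sum_i\mathbf E\,\mathrm{Var}\{\mathbf E\{X_i|\mathbf Y,G\}\,|\,\mathbf Y\}$. The triangle inequality gives $|\sqrt{\mathcal R'}-\sqrt{\mathcal R}|\le\sqrt{\bar\gamma}$.

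When $U_i$ takes at most $b$ values, the mixture over $G$ can be replaced by one estimator, with parameter $\hat G=\mathbf E\{G|\mathbf Y\}$. Let $g_G$ be the single–letter output density. Both $g_G(y)$ and $g_G(y)\zeta(y,G)$ are linear in $G$. Hence $\zeta(Y_i,\hat G)$ is the mean of $\zeta(Y_i,G)$ under the posterior of $G$, reweighted by $g_G(Y_i)/g_{\hat G}(Y_i)$. By Pinsker's inequality,
$$\sum_i\mathbf E\big(\mathbf E\{\zeta(Y_i,G)|\mathbf Y\}-\zeta(Y_i,\hat G)\big)^2\le2\,\mathbf E\ln\frac{\prod_ig_{\hat G}(Y_i)}{\prod_ig_G(Y_i)} .$$

Let $P(\mathbf y|G')$ be the output density for a randomly ordered list of type $G'$. The numerator is at most $\sum_{G'}P(\mathbf Y|G')$, a sum over at most $(n+1)^b$ types. By the method of types, the denominator is at least $(n+1)^{-b}P(\mathbf Y|G)$. Jensen's inequality then bounds the right–hand side by $4b\ln(n+1)$. Since $\bar K\le b$ in this case, we have proved all three parts of the next theorem.

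**Theorem 4.** *Let $\mathbf U$ be exchangeable, let the pairs $(X_i,Y_i)$ be drawn independently from $Q(\cdot|U_i)$, and let $|X_i|\le1$.*

*(a) The conditional mean estimator satisfies*
$$\sum_i\mathbf E\Big(\mathbf E\{X_i|\mathbf Y\}-\int\zeta(Y_i,G)\,P(dG|\mathbf Y)\Big)^2\le C\bar K .$$

*(b) The MMSE satisfies*
$$\big|\mathrm{mmse}(\mathbf X|\mathbf Y)-n\,\mathbf E\,\mathrm{mmse}(G)-\mathcal R\big|\le C\big(\bar K+\sqrt{\bar K\mathcal R}\big).$$

*(c) If $U_i$ takes at most $b$ values, then*
$$\sum_i\mathbf E\big(\mathbf E\{X_i|\mathbf Y\}-\zeta(Y_i,\hat G)\big)^2\le Cb\ln(n+1).$$

By (3), the errors in (a) and (b) are $o(n)$, uniformly over all exchangeable laws, whenever the channel from $U$ to $Y$ has finite capacity. Part (a) replaces the signed weights of [3] by a posterior probability. Part (c) has the form anticipated there: one scalar estimator, with a common data–dependent parameter, is applied at every position.

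As an illustration, take any exchangeable $\pm1$ source and a binary symmetric channel with correlation $\rho\in(0,1)$. With $\mu=\frac1n\sum_iX_i$, the single–letter estimator is $\zeta=(\mu+\rho y)/(1+\rho\mu y)$, which is Lipschitz in $\mu$. The estimate $\sum_iY_i/(n\rho)$, clipped to $[-1,1]$, has mean square error at most $1/(n\rho^2)$. Hence $\mathcal R=O_\rho(1)$, and
$$\mathrm{mmse}(\mathbf X|\mathbf Y)=n\,\mathbf E\,\frac{(1-\mu^2)(1-\rho^2)}{1-\rho^2\mu^2}+O_\rho(1).$$
This special case, which is also within reach of [7], covers the Curie–Weiss example of [3] uniformly in its parameters, including the critical point.

## 6. Conclusion

For a randomly ordered list and an arbitrary memoryless channel, the total information gain of joint estimation is at most a constant times $K=1+\chi^2$, and this order is optimal. The bound comes from comparing two free energies that are controlled by the same determinant. It leads to an exact criterion for the accuracy of the single–letter posterior. For bounded signals, it also gives error bounds for single–letter estimation under exchangeability and generalized spherical symmetry.

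Three limitations should be noted.

1. The absolute constant is large, and the bounds do not improve as $\chi^2\to0$.
2. We have not determined the exact worst–case dependence of $\gamma$ on the amplitude for Gaussian noise.
3. Theorem 4 uses the posterior of the empirical distribution. It does not validate the specific rule of [3] that selects the parameter using the modulus of the Laplace weight.
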